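# Data-Driven Online Model Selection at the Harmonic-Mean Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a meta-learner that follows one of $M$ black-box base learners in each round of a stochastic bandit problem, without a regret bound for any of them. The best known guarantee against their *realized* regret is $\tilde O(d^\star M\sqrt T+(d^\star)^2\sqrt{MT})$, where $d^\star$ is the smallest realized regret coefficient. We show that the optimal rate is governed by the harmonic mean $H$ of the squared coefficients of the whole pool. For any $\lambda>0$, a simple anytime algorithm has regret $\tilde O\big((\lambda+\min\{H,M(d^\star)^2\}/\lambda)\sqrt T\big)$ with high probability. Taking $\lambda=\sqrt M$ improves both terms of the known bound. Taking $\lambda=1$ gives $\tilde O(H\sqrt T)$ for pools of any size. We prove matching lower bounds for every profile of coefficients and extend both sides to general regret curves. For pools with harmonic mean at most $h$, the minimax regret is $\Theta(\sqrt{hT\ln\min\{M,h\}})$, capped at $T$. For deterministic meta-learners it is $\Theta(\sqrt{hMT})$, with the same cap.

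## 1 INTRODUCTION

Online model selection combines several bandit or reinforcement learning algorithms into one that performs well whenever some of them do. General methods are based on mirror descent (Agarwal et al., 2017; Pacchiano et al., 2020b), on optimism (Cutkosky et al., 2020), or on regret balancing (Pacchiano et al., 2020a; Cutkosky et al., 2021). They compete with a regret *bound* of a base learner.

Pacchiano et al. (2024) showed that one can instead compete with the regret that a base learner actually incurs. Write that regret as $d\sqrt k$ after $k$ plays, and let $d^\star$ be the best coefficient in the pool. Their algorithms D³RB and ED²RB achieve

$$
\mathrm{Reg}(T)=\tilde O\big(d^\star M\sqrt T+(d^\star)^2\sqrt{MT}\big). \tag{1}
$$

This bound charges for every member of the pool but benefits from only one. Pools often have many good members. A fine hyper-parameter grid contains many adequate values, and a fixed fraction of the random seeds of an unreliable algorithm may succeed. Refining the grid or adding seeds makes (1) worse, although the problem has become no harder.

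We give a guarantee to which every base learner contributes. In the same protocol, one tuning of our algorithm achieves

$$
\mathrm{Reg}(T)=\tilde O\left(\sqrt{MT}\,\Big(1+\min\Big\{(d^\star)^2,\ \frac1{\sum_i d_i^{-2}}\Big\}\Big)\right), \tag{2}
$$

where $d_i$ is the largest realized coefficient along the run of learner $i$. The first term of (1) disappears. If $s$ learners have coefficient at most $d$, the factor $d^2$ in the second term becomes $1+d^2/s$. Another tuning depends on the pool only through the harmonic mean of the $d_i^2$.

The algorithm orders the learners at random, credits the $s$-th one with a fictitious reward proportional to $1/s$, and plays greedily. The credits sum to only a logarithmic multiple of the largest one. They nevertheless cover both a rare learner that needs little exploration and a common learner that needs a great deal.

Our lower bounds show that the harmonic mean, the logarithm and the randomization are all necessary. They also show that any meta-learner is matched, on all regret profiles at once, by our algorithm with a suitable prior and budget. Section 4 makes this precise.

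## 2 SETUP AND NOTATION

We use the stochastic protocol of Pacchiano et al. (2024). In round $t$ a policy $\pi_t\in\Pi$ is chosen and a context $x_t$ is drawn independently from a fixed distribution. A reward $r_t\in[0,1]$ is then drawn from a fixed conditional law given $(x_t,\pi_t)$. Let $v^\pi$ be the expected reward of $\pi$ and let $v^\star=\max_\pi v^\pi$. The regret is

$$
\mathrm{Reg}(T)=\sum_{t=1}^T(v^\star-v^{\pi_t}).
$$

**Base learners.** In each round the meta-learner selects $i_t\in[M]$ and plays the policy proposed by that learner. Only the selected learner sees $(x_t,r_t)$ and changes its state. After round $t$, learner $i$ has been played $n^i_t$ times and has collected total reward $\widehat u^i_t$.

A subscript $(k)$ refers to a learner's own clock. Since unselected learners do not change, we may draw the *run* $(\pi^i_{(k)},x^i_{(k)},r^i_{(k)})_{k\ge1}$ of each learner in advance, independently of the meta-learner's randomness. Each play reveals one more step of a run. Define

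$$
R^i(k)=\sum_{l\le k}\big(v^\star-v^{\pi^i_{(l)}}\big),\qquad 
\xi^i(k)=\sum_{l\le k}\big(v^{\pi^i_{(l)}}-r^i_{(l)}\big).
$$

These are the realized regret curve and the accumulated noise of learner $i$.

### 2.1 Data-Driven Model Selection

Let $p$ be a prior on the learners, uniform unless stated otherwise. For positive numbers $X^i$, write $\mathrm{hm}_p(X^i)=(\sum_ip_i/X^i)^{-1}$ for their harmonic mean.

**Definition 2.1 (regret coefficients and their harmonic mean).** Set $d^i_{(0)}=1$ and

$$
d^i_{(k)}=\max\Big\{1,\frac{R^i(k)}{\sqrt k}\Big\},\qquad 
\bar d^i_{(k)}=\max_{l\le k}d^i_{(l)},\qquad 
d^i_t=d^i_{(n^i_t)}.
$$

For each learner $j$ played by round $T$, let $T_j\le T$ be its last play. Define

$$
d^\star_T=\max_j\min_i d^i_{T_j},\qquad H_T=\mathrm{hm}_p\big((\bar d^i_{(T)})^2\big).
$$

The coefficients are those of Pacchiano et al. (2024) with $d_{\min}=1$. Their Theorem 3.1 uses $\bar d^\star_T=\min_i\max_{t\le T}d^i_t$, which is at least $d^\star_T$. Their Theorem 3.2 uses $\min_i\max_jd^i_{T_j}$, with $T_j$ the last play at which a potential did not double. Our $d^\star_T$ has the same form, with the minimum and maximum in the more favorable order. As in their work, it is evaluated on the meta-learner's own trajectory.

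The quantity $H_T$ is also realized, but it refers to the first $T$ steps of each run, whether or not they are played. The played prefixes alone would not suffice. If every learner loses $\sqrt{M/T}\le1$ per play, then every meta-learner has regret $\sqrt{MT}$, while the average of the $(d^i_T)^2$ is at most $2$.

### 2.2 Running Examples

**Hyper-parameter grids.** If a fraction $q$ of the grid has $\bar d^i_{(T)}\le d$, then $H_T\le d^2/q$, however fine the grid is.

**Self model selection.** The pool consists of independent copies of one algorithm, such as a greedy rule that sometimes settles on a bad action. As $M$ grows, $H_T$ tends to $1/\mathbb E[\bar d_{(T)}^{-2}]$. This can stay bounded in $T$ even when the algorithm has linear expected regret.

## 3 MODEL SELECTION WITH RANDOM HEAD STARTS

Algorithm 1 gives each learner a *head start*, which is a fictitious reward added to its total. The algorithm does not estimate regret coefficients and takes no confidence parameter.

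> **Algorithm 1: Head-Start Greedy (HSG)**
>
> **Input:** a prior $p$ with full support, budgets $0<B_1\le B_2\le\cdots$, and positive nonincreasing weights $w$. The default is $w(s)=1/s$.
>
> Order the learners by sampling from $p$ without replacement. Let $\sigma(i)$ be the position of learner $i$.
>
> **For** $t=1,2,\dots$:
> 1. Set $b^i_t=B_t\,w(\sigma(i))$ and $I^i_t=\dfrac{\widehat u^i_{t-1}+b^i_t}{n^i_{t-1}+1}$ for all $i$.
> 2. Select $i_t\in\arg\max_iI^i_t$, play its policy, and pass it $(x_t,r_t)$.

Two facts drive the analysis. First, a learner with coefficient $d$ and head start $b$ keeps its index above $v^\star-\tilde O(d^2/b)$. Second, if the largest index stays above $v^\star-\varepsilon$, each learner can lose only its head start plus $\varepsilon$ per play. The regret is therefore controlled by $\min_i\sigma(i)d_i^2$. Under a random order, this minimum is at most of the order of the harmonic mean.

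### 3.1 Competing With Regret Coefficients

Throughout, $\delta\in(0,1)$ and $L_T=\ln(3T/\delta)$. In our upper bounds, $\tilde O$ hides only powers of $L_T$.

**Theorem 3.1.** *Let $\lambda>0$ and run HSG with $B_t=\lambda\sqrt t$. With probability at least $1-\delta$, for all $T\in\mathbb N$,*

$$
\mathrm{Reg}(T)\le\Big[\lambda(1+\ln T)+\sqrt{L_T}+\frac{6L_T}{\lambda}\min\big\{M(d^\star_T)^2,\ 3L_TH_T\big\}\Big]\sqrt T .
$$

*In particular, $\mathrm{Reg}(T)=\tilde O\big((\lambda+\min\{M(d_T^\star)^2,H_T\}/\lambda)\sqrt T\big)$.*

The choice $\lambda=\sqrt M$ gives (2), and $\lambda=1$ gives $\tilde O(H_T\sqrt T)$. In self model selection, the number of copies no longer needs to be chosen.

**Corollary 3.2.** *Run HSG with $B_t=\lambda\sqrt t$ and $\sigma(i)=i$ on infinitely many independent copies of one base learner, each created when first selected. With probability at least $1-\delta$, for all $T$,*

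$$
\mathrm{Reg}(T)=\tilde O\left(\Big(\lambda+\frac1{\lambda\,\mathbb E[\bar d_{(T)}^{-2}]}\Big)\sqrt T\right).
$$

For a fixed horizon we can determine the logarithms as well. Fix $M$ and $T$. An *instance* is an environment together with a pool. Let $\mathcal I(h)$ be the set of instances that admit constants $d_i\in[1,\infty]$ with

$$
\bar d^i_{(T)}\le d_i\ \text{ almost surely for all } i,\qquad \frac{M}{\sum_id_i^{-2}}\le h .
$$

The meta-learner does not know these constants.

**Theorem 3.3.** *Let $K\ge\min\{M,h\}$ be an integer. On $\mathcal I(h)$, HSG with $B_t\equiv B$ and $w(s)=\min\{1/s,K/s^2\}$ satisfies*

$$
\mathbb E\,\mathrm{Reg}(T)\le B(2+\ln K)+7hT/B .
$$

*With $w\equiv1/M$, which needs no randomization, it satisfies $\mathbb E\,\mathrm{Reg}(T)\le B+2hMT/B$.*

### 3.2 Competing With Regret Curves

A coefficient describes a curve poorly when the curve does not grow like $\sqrt k$. HSG adapts to other shapes without modification.

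Consider curves $\rho_i:\{0,\dots,T\}\to[0,\infty)$ with $\rho_i(0)=0$. The *cost of accuracy* $\varepsilon\in(0,1]$ is

$$
c(\rho_i,\varepsilon)=\frac1\varepsilon+\max_{0\le k\le T}\big(\rho_i(k)-\varepsilon k\big).
$$

For a profile $\rho=(\rho_i)_i$, let $C_p(\rho,\varepsilon)=\mathrm{hm}_p(c(\rho_i,\varepsilon))$. This is continuous and decreasing in $\varepsilon$, and it is at least $1/\varepsilon$. The accuracy affordable with budget $B$ is

$$
\varepsilon_p(\rho,B)=\min\big(\{\varepsilon\in(0,1]:C_p(\rho,\varepsilon)\le B\}\cup\{1\}\big).
$$

**Theorem 3.4.** *Run HSG with $B_t\equiv B$, and let $R=(R^i)_i$ be the realized curves. With probability at least $1-\delta$, for all $T$,*

$$
\mathrm{Reg}(T)\le B(1+\ln T)+\sqrt{TL_T}+2T\,\varepsilon_p\big(R,\ B/(6L_T^2)\big).
$$

For example, suppose learners of prior mass $q$ have $R^i(k)\le dk^\alpha$, with $d\ge1$ and $\alpha\in[1/2,1)$. Their cost is at most $2d^{1/(1-\alpha)}\varepsilon^{-\alpha/(1-\alpha)}$. The regret is then $\tilde O\big(B+Td^{1/\alpha}(qB)^{-(1-\alpha)/\alpha}\big)$, simultaneously for all such $(q,d,\alpha)$.

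### 3.3 Discussion, Comparison to the Literature

The table shows bounds on $\mathrm{Reg}(T)/\sqrt T$, ignoring logarithms, when $s$ learners have an unknown coefficient $d$.

| Method | Bound | Comparator |
|---|---|---|
| Corral; Cutkosky et al. (2020), standard tuning | $d^2\sqrt M$ | regret bound |
| D³RB and ED²RB | $dM+d^2\sqrt M$ | realized regret |
| HSG, $\lambda=\sqrt M$ | $(1+d^2/s)\sqrt M$ | realized regret |
| HSG, $\lambda=1$ | $d^2M/s$ | realized regret |

To our knowledge, (1) is the best previous general guarantee against realized regret. Its linear dependence on $M$ comes from the algorithms themselves (Appendix E.1). Raising their parameter $d_{\min}$ corresponds to $\lambda=d_{\min}\sqrt M$ and leads to the same improvements. The recent Bayesian bound of Afshar et al. (2026), which assumes a known prior over environments, also contains a term $d^\star M\sqrt T$.

The closest result for non-realized regret is that of Cutkosky et al. (2020). Given parameters $\eta_i$ and a learner $j$ with regret bound $d_j\sqrt k$, they obtain $\tilde O(\sum_i1/\eta_i+d_j^2\eta_jT)$, building on the arm-dependent exploration of Lattimore (2015). They handle unknown $d_j$ through a grid of copies with candidate bounds. Our head starts play the role of their $1/\eta_i$, and Lemma A.2 gives a pathwise, anytime form of this trade-off without copies. The harmonic mean comes from our random choice of head starts. Bonuses of order $1/n$ are familiar from optimistic initialization (Sutton and Barto, 2018) and reward-biased estimation (Liu et al., 2020).

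When each learner plays a fixed arm and $s$ arms are optimal, $H_T\le M/s$. Up to logarithms, our trade-off then reduces to that of Zhu and Nowak (2020); see also de Heide et al. (2021) and Ji et al. (2026). Those works use random subsampling and concern stationary arms. The schedule $1/s$ spends equally on every scale, an idea we take from universal restarts (Luby et al., 1993) and Hyperband (Li et al., 2018). Luby et al. also prove that a logarithmic overhead is necessary in their problem.

The need for a quadratic dependence on an unknown coefficient is known (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Our lower bounds determine how it interacts with the size and composition of the pool. They use learners that improve after a poor start, an obstacle already identified by Agarwal et al. (2017) and Arora et al. (2021).

## 4 LOWER BOUNDS

The following results apply to every meta-learner in the protocol of Section 2, even one that knows $T$. The hard instances are noiseless multi-armed bandits.

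For a given meta-learner, let $W(h)=\sup_{\mathcal I(h)}\mathbb E\,\mathrm{Reg}(T)$.

**Theorem 4.1.** *Let $M\ge2$, $h\ge16$ and $\ell=\ln\min\{M,h\}$. Every meta-learner satisfies*

$$
W(h)\ge\min\Big\{\frac T4,\ \frac{hT\ell}{96\,W(2)}\Big\}.
$$

*Every deterministic meta-learner satisfies*

$$
W(h)\ge\min\Big\{\frac T2,\ \frac{hTM}{72\,W(2)}\Big\}.
$$

For any $A\in[\sqrt{T\ell},\sqrt{hT\ell}]$, Theorem 3.3 with $K=\min\{M,\lceil h\rceil\}$ and $B=A/\ell$ gives $W(2)=O(A)$ and $W(h)=O(hT\ell/A)$. The trade-off is therefore tight up to universal constants. Since $W(2)\le W(h)\le T$, the two theorems also give

$$
\inf W(h)=
\begin{cases}
\Theta\big(\min\{T,\sqrt{hT\ell}\}\big)&\text{over all meta-learners},\\[2pt]
\Theta\big(\min\{T,\sqrt{hTM}\}\big)&\text{over deterministic meta-learners}.
\end{cases}
$$

The next result treats each profile separately. Call a curve *admissible* if $\rho_i(k)$ is nondecreasing, $\rho_i(k)/k$ is nonincreasing, and $\rho_i(k)\ge\sqrt k$.

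**Theorem 4.2.** *Let $1\le m<M$ and $A>0$. Suppose a meta-learner has $\mathbb E\,\mathrm{Reg}(T)\le A$ whenever learners $m+1,\dots,M$ have zero regret. In the following statements, those learners are unconstrained.*

*(a) Let $d_1,\dots,d_m\in[1,\infty]$ and $H=m/\sum_id_i^{-2}$. There is an instance whose first $m$ learners satisfy $\bar d^i_{(T)}\le d_i$ after relabeling, and on which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\min\{T/4,\ HT/(16A)\}.$$

*(b) Let $\rho_1,\dots,\rho_m$ be admissible. There is an instance whose first $m$ learners satisfy $R^i\le\rho_i$ after relabeling, and on which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac T4\,\varepsilon_{\rm unif}(\rho,8A).$$

*(c) Let $J=1+\lfloor\log_2T\rfloor$. There is a single prior $p$ on $[m]$ such that, for every admissible profile $\rho$, some instance has $R^i\le\rho_i$ for all $i\le m$ and*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac T8\,\varepsilon_p(\rho,8JA)-1.$$

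With $m=M-1$ and $A=\tilde O(\sqrt{MT})$, part (a) shows that the term $\sqrt{MT}/\sum_id_i^{-2}$ in (2) is optimal up to logarithms for every profile on which it is at most $T$. With $m=\lfloor M/2\rfloor$, it does the same for the term $H_T\sqrt T/\lambda$ at any $\lambda\ge1$. Part (b) is the counterpart for Theorem 3.4.

Part (c) compares HSG with an arbitrary meta-learner. Mix its prior $p$ equally with the uniform prior on $[M]$, which at most doubles the harmonic cost, and set $B=96JL_T^2A$. By Theorem 3.4, on every admissible profile, HSG then has high-probability regret at most $\tilde O(A+\sqrt T)$ plus $16$ times that meta-learner's worst-case expected regret for the profile.

## 5 CONCLUSIONS

Random head starts allow a meta-learner to benefit from all good runs in a pool. The resulting harmonic-mean guarantee improves both terms of the previous data-driven bound and has matching lower bounds.

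Our analysis uses i.i.d. contexts. Pacchiano et al. (2024) suggested that randomized balancing would extend their guarantee to arbitrary contexts. Appendix E.2 shows that this is impossible for a meta-learner that only selects among continuing runs. We leave open whether restarting base learners restores the harmonic-mean rate in that setting.

# Appendix

## A ANALYSIS COMMON TO ALL UPPER BOUNDS

**Lemma A.1 (Random order lemma).** *Let $X^1,\dots,X^M$ be positive finite functions of the runs, and let $H=\mathrm{hm}_p(X^i)$. For $x>0$,*

$$
\mathbb P\big(\min_i\sigma(i)X^i>xH\big)\le e^{1-x}.
$$

*Proof.* First let $Y_1,Y_2,\dots$ be i.i.d. and positive, with $\mathbb E[1/Y_1]=1/H$ for a constant $H$. Then

$$
\mathbb P(sY_s>xH\text{ for all }s)\le\exp\Big(-\sum_{s\ge1}\mathbb P(s\le xH/Y_1)\Big)
=\exp\big(-\mathbb E\lfloor xH/Y_1\rfloor\big)\le e^{1-x}. \tag{3}
$$

Now condition on the runs. Generate $\sigma$ by drawing $j_1,j_2,\dots$ independently from $p$ and deleting repetitions. Then $\sigma(j_s)\le s$, so the claim follows from (3) with $Y_s=X^{j_s}$. ∎

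**Lemma A.2 (Head start lemma).** *Let $g_t=v^\star-\max_iI^i_t$. On every realization,*

$$
Tv^\star-\sum_{t\le T}r_t\le B_T\sum_{s\le\min\{M,T\}}w(s)+\sum_{j:\,n^j_T>0}n^j_T\,g_{T_j}. \tag{4}
$$

*Moreover, for every $i$ and $t$, with $k=n^i_{t-1}$,*

$$
g_t\le\frac{R^i(k)+\xi^i(k)+1-b^i_t}{k+1}. \tag{5}
$$

*Proof.* In round $t=T_j$, learner $j$ has the largest index, and $n^j_{t-1}+1=n^j_T$. Hence

$$
n^j_T(v^\star-g_{T_j})=\widehat u^j_{t-1}+b^j_t\le\widehat u^j_T+B_Tw(\sigma(j)).
$$

Sum over the learners that were played. There are at most $\min\{M,T\}$ of them, their positions are distinct, and $w$ is nonincreasing. This proves (4).

For (5), combine $g_t\le v^\star-I^i_t$ with $\widehat u^i_{t-1}=kv^\star-R^i(k)-\xi^i(k)$ and $v^\star\le1$. ∎

We will use (5) together with the elementary inequality

$$
\frac{a\sqrt y-b}{y}\le\frac{a^2}{4b}\qquad(a,b,y>0). \tag{6}
$$

**Definition A.3.** Given positive finite functions $X^i_T$ of the runs, let $\mathcal E$ be the event that the following hold for all $T$:

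- (E1) $\xi^i(k)\le\sqrt{2kL_T}$ whenever $k\le T$ and $\sigma(i)\le T+1$;
- (E2) $\sum_{t\le T}(r_t-v^{\pi_t})\le\sqrt{TL_T}$;
- (E3) $\min_i\sigma(i)X^i_T\le3L_T\,\mathrm{hm}_p(X^i_T)$.

**Lemma A.4.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Given $\sigma$, each $\xi^i$ is a martingale whose increments lie conditionally in intervals of length one. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$,

$$
\xi^i(k)\le\sqrt{\frac k2\ln\frac{3\sigma(i)(\sigma(i)+1)k(k+1)}\delta}\qquad\text{for all }i\text{ and }k\ge1.
$$

In the range of (E1), the logarithm is at most $\ln(36T^4/\delta)\le4L_T$. This gives (E1).

Next let $\delta_T=\delta/(3T(T+1))$, so that $\sum_T\delta_T=\delta/3$ and $\ln(1/\delta_T)\le2L_T$. By Azuma–Hoeffding, (E2) fails at $T$ with probability at most $e^{-2L_T}\le\delta_T$. By Lemma A.1 and $L_T>1$, (E3) fails at $T$ with probability at most $e^{1-3L_T}\le\delta_T$. ∎

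For the default weights, (4) and (E2) give

$$
\mathrm{Reg}(T)\le B_T(1+\ln T)+\sqrt{TL_T}+\sum_jn^j_T\,g_{T_j}. \tag{7}
$$

## B PROOFS FOR REGRET COEFFICIENTS

**Lemma B.1.** *Let $w(s)=1/s$ and $Q_t=\min_i\sigma(i)(d^i_t)^2$. On $\mathcal E$, we have $g_t\le3L_tQ_t/B_t$ for all $t$.*

*Proof.* Let $i$ attain $Q_t$. All squared coefficients at time $t$ lie in $[1,t]$. Comparing $i$ with the learner in position one gives $\sigma(i)\le Q_t\le t$, so (E1) applies to $i$.

With $k=n^i_{t-1}$, we have $R^i(k)\le R^i(n^i_t)\le d^i_t\sqrt{k+1}$. Thus

$$
R^i(k)+\xi^i(k)+1\le a\sqrt{k+1},\qquad a=d^i_t\big(2+\sqrt{2L_t}\big).
$$

Here $a^2\le(8+4L_t)(d^i_t)^2\le12L_t(d^i_t)^2$. Apply (5) and (6) with $b=B_t/\sigma(i)$. ∎

**Proof of Theorem 3.1.** Work on $\mathcal E$ with $X^i_T=(\bar d^i_{(T)})^2$. Since $\sigma(i)\le M$, we have $Q_{T_j}\le M(d^\star_T)^2$. Since $d^i_t\le\bar d^i_{(T)}$ for $t\le T$, (E3) gives $Q_{T_j}\le3L_TH_T$.

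Every play of $j$ up to round $T$ occurs no later than $T_j$. Therefore

$$
\sum_j\frac{n^j_T}{\sqrt{T_j}}\le\sum_{t\le T}\frac1{\sqrt t}\le2\sqrt T.
$$

Lemma B.1 now yields

$$
\sum_jn^j_Tg_{T_j}\le\frac{6L_T\sqrt T}{\lambda}\min\{M(d^\star_T)^2,3L_TH_T\}.
$$

Substituting in (7) proves the explicit bound. For the $\tilde O$ form, use $\sqrt{L_T}\le\lambda+L_T/\lambda$ and the fact that the minimum is at least one. ∎

**Proof of Corollary 3.2.** Among the unplayed copies, the first has the largest index, so the algorithm is well defined. The variables $Y_s=(\bar d^s_{(T)})^2$ are i.i.d. Thus (3) gives (E3) with $1/\mathbb E[\bar d_{(T)}^{-2}]$ in place of the harmonic mean. No other step in the proof of the $H_T$ bound uses finiteness of $M$. ∎

**Lemma B.2.** *Condition on $\sigma$. Suppose learner $i$ has a constant head start $b$, and $\bar d^i_{(T)}\le d$ almost surely. Then $\mathbb E[\max_{t\le T}g_t\mid\sigma]\le5d^2/(4b)$.*

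*Proof.* By (5),

$$
\max_{t\le T}g_t\le\sup_{k\ge0}\frac{d\sqrt k+1-b/2}{k+1}+Y,\qquad Y=\sup_{k\ge0}\frac{(\xi^i(k)-b/2)_+}{k+1}.
$$

Since $d\sqrt k+1\le\sqrt{d^2+1}\sqrt{k+1}$ and $d\ge1$, inequality (6) bounds the first supremum by $d^2/b$.

For $y>0$, Hoeffding's lemma shows that $\exp(8y\,\xi^i(k)-8y^2k)$ is a nonnegative supermartingale starting at one. If $Y>y$, it exceeds $e^{4by}$ at some $k$. Ville's inequality gives $\mathbb P(Y>y\mid\sigma)\le e^{-4by}$, so $\mathbb E[Y\mid\sigma]\le1/(4b)$. ∎

**Proof of Theorem 3.3.** Replacing $d_i$ by $\min\{d_i,\sqrt T\}$, assume all $d_i$ are finite. Let $i$ attain $Q=\min_i\sigma(i)d_i^2$. This choice depends only on $\sigma$.

Set $Z=\max\{1,Q/h\}$. By Lemma A.1, $Z$ is stochastically dominated by one plus a standard exponential variable, so $\mathbb EZ^2\le5$. Also,

$$
\frac{d_i^2}{w(\sigma(i))}=Q\max\Big\{1,\frac{\sigma(i)}K\Big\}\le hZ^2.
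$$

Indeed, the maximum equals one if $K\ge M$, and $\sigma(i)/K\le Q/h$ if $K\ge h$. Lemma B.2 therefore gives $\mathbb E\max_{t\le T}g_t\le25h/(4B)$.

Take expectations in (4). Its left side has mean $\mathbb E\,\mathrm{Reg}(T)$, and $\sum_sw(s)\le2+\ln K$. This proves the first claim.

For $w\equiv1/M$, the weights sum to one and some learner has $d_i^2\le h$. Apply Lemma B.2 to that learner with $b=B/M$, and use (4) again. ∎

## C PROOF FOR REGRET CURVES

**Proof of Theorem 3.4.** Let $\varepsilon_T=\varepsilon_p(R,B/(6L_T^2))$, which is a function of the runs. Work on $\mathcal E$ with $X^i_T=c(R^i,\varepsilon_T)$. Fix $T$ and write $\varepsilon=\varepsilon_T$. The claim is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. Then $C_p(R,\varepsilon)\le B/(6L_T^2)$.

Let $i$ minimize $\sigma(i)X^i_T$, and write $c=X^i_T$. By (E3), its head start satisfies $B/\sigma(i)\ge2L_Tc$. All costs lie in $[1/\varepsilon,(T+1)/\varepsilon]$. Comparison with the learner in position one gives $\sigma(i)\le T+1$, so (E1) applies.

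For $k\le T$,

$$
R^i(k)+1\le\varepsilon k+c,\qquad 
\xi^i(k)\le\sqrt{2kL_T}\le\varepsilon k+\frac{L_T}{2\varepsilon}\le\varepsilon k+\frac{L_Tc}2.
$$

The numerator in (5) is therefore at most $2\varepsilon k$. Hence $g_t\le2\varepsilon$ for all $t\le T$, and (7) completes the proof. ∎

## D PROOFS FOR THE LOWER BOUNDS

All constructions use the same pool. The arms are pairs $(i,k)\in[M]\times[T+1]$, and learner $i$ proposes arm $(i,k)$ on its $k$-th play. Rewards are deterministic.

Fix $1\le m<M$ and $\varepsilon\in(0,1]$. Arms with $i>m$ always pay $\varepsilon/2$. For $i\le m$ there are two kinds of environment.

- In $\nu_\varepsilon$, every arm $(i,k)$ pays $0$.
- In $\nu_\varepsilon(n)$, with thresholds $n_i\in\{0,1,\dots,\infty\}$, arm $(i,k)$ pays $\varepsilon$ if $k>\min\{n_i,T\}$, and $0$ otherwise.

In $\nu_\varepsilon$, learners $m+1,\dots,M$ have zero regret. In $\nu_\varepsilon(n)$, the optimal value is $\varepsilon$, and

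$$
R^i(k)=\varepsilon\min\{k,n_i\}\le\varepsilon\sqrt{n_ik}\qquad(i\le m,\ 1\le k\le T). \tag{8}
$$

Let $N_i$ be the number of plays of learner $i$ in $T$ rounds on $\nu_\varepsilon$.

**Lemma D.1.** *If the expected regret on $\nu_\varepsilon$ is at most $A$, then $\sum_{i\le m}\mathbb EN_i\le2A/\varepsilon$. The expected regret on $\nu_\varepsilon(n)$ is at least*

$$
\frac{\varepsilon T}2\Big(1-\sum_{i\le m}\mathbb P(N_i>n_i)\Big).
$$

*Proof.* The regret on $\nu_\varepsilon$ equals $(\varepsilon/2)\sum_{i\le m}N_i$, which gives the first claim.

Run the meta-learner on both environments with the same internal randomness. If $N_i\le n_i$ for all $i\le m$, the two trajectories coincide, by induction on the round. Each reward is then at most $\varepsilon/2$, so the regret on $\nu_\varepsilon(n)$ is at least $\varepsilon T/2$. A union bound finishes the proof. ∎

**Proof of Theorem 4.1.** Take $m=\lfloor M/2\rfloor\ge M/3$ and $A=W(2)$, reading division by zero as $\infty$. At least half the learners have zero regret in $\nu_\varepsilon$, so $\nu_\varepsilon\in\mathcal I(2)$.

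*General meta-learners.* Set

$$
\varepsilon=\min\Big\{1,\frac{h\ell}{24A}\Big\},\qquad a=\frac h{M\varepsilon^2},\qquad s_0=\lceil M/h\rceil\le m.
$$

Let $S\subseteq[m]$ have size $s\ge s_0$. Put $n_i=\lfloor sa\rfloor$ for $i\in S$ and $n_i=\infty$ otherwise. By (8), each learner in $S$ has squared coefficient at most $\max\{1,hs/M\}=hs/M$. Thus $\nu_\varepsilon(n)\in\mathcal I(h)$.

Suppose $W(h)<\varepsilon T/4$. Lemma D.1 then gives $\sum_{i\in S}\mathbb P(N_i>sa)>1/2$ for every such $S$. Averaging over the sets of size $s$ gives

$$
\sum_{i\le m}\mathbb P(N_i>sa)>\frac m{2s}\qquad(s_0\le s\le m).
$$

Sum over $s$ and use $\sum_{s\ge1}\mathbb P(N_i>sa)\le\mathbb EN_i/a$ to obtain

$$
\frac m2\sum_{s=s_0}^m\frac1s<\frac{2A}{\varepsilon a}=\frac{2A\varepsilon M}h\le\frac{M\ell}{12}. \tag{9}
$$

The harmonic sum is at least $\ln((m+1)/s_0)$. If $h\ge M$, then $s_0=1$ and $m+1\ge\sqrt M$. If $h<M$, then $s_0\le2M/h$, so $(m+1)/s_0\ge h/4\ge\sqrt h$. In both cases the sum is at least $\ell/2$. The left side of (9) is therefore at least $M\ell/12$, a contradiction. Hence $W(h)\ge\varepsilon T/4$.

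*Deterministic meta-learners.* Set $\varepsilon=\min\{1,hM/(36A)\}$. The counts $N_i$ are constants, so we may choose $n_i=N_i$. By Lemma D.1, the regret on $\nu_\varepsilon(n)$ is at least $\varepsilon T/2$.

By (8), we may take $d_i^2=1+\varepsilon^2N_i$ for $i\le m$. These numbers sum to at most $m+2A\varepsilon$. The Cauchy–Schwarz inequality gives

$$
\frac M{\sum_{i\le m}d_i^{-2}}\le\frac{M(m+2A\varepsilon)}{m^2}\le3+\frac{18A\varepsilon}M\le3+\frac h2\le h.
$$

Thus the instance belongs to $\mathcal I(h)$. ∎

**Lemma D.2.** *Let $\rho_i$ be admissible and let $n_i=\max\{0\le k\le T:\varepsilon k\le\rho_i(k)\}$. Then $R^i\le\rho_i$ in $\nu_\varepsilon(n)$, and*

$$
\mathbb P(N_i>n_i)\le\frac{2\varepsilon\,\mathbb EN_i}{c(\rho_i,\varepsilon)}.
$$

*Proof.* For $k\le n_i$, we have $\varepsilon k\le\rho_i(k)$ because $\rho_i(k)/k$ is nonincreasing. For $k>n_i$, we have $\varepsilon n_i\le\rho_i(k)$ because $\rho_i$ is nondecreasing. With (8), this proves the first claim.

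The second claim is trivial if $n_i=T$. Otherwise,

$$
\varepsilon(n_i+1)>\rho_i(n_i+1)\ge\sqrt{n_i+1},
$$

which implies $\varepsilon(n_i+1)>1/\varepsilon$. The terms $\rho_i(k)-\varepsilon k$ are negative for $k>n_i$. For $k\le n_i$ they are at most $\rho_i(n_i)<\varepsilon(n_i+1)$. Hence $c(\rho_i,\varepsilon)\le2\varepsilon(n_i+1)$, and Markov's inequality gives the claim. ∎

**Proof of Theorem 4.2.** In each part we arrange that $\sum_{i\le m}\mathbb P(N_i>n_i)\le1/2$. Lemma D.1 then gives expected regret at least $\varepsilon T/4$. We use the fact that $C_p(\rho,\varepsilon)\ge B$ whenever $\varepsilon\le\varepsilon_p(\rho,B)$, which follows from continuity.

(a) Let $\varepsilon=\min\{1,H/(4A)\}$. For a permutation $\tau$ of $[m]$, set $n_i=\lfloor d_{\tau(i)}^2/\varepsilon^2\rfloor$. The coefficient bounds hold by (8). Markov's inequality gives $\mathbb P(N_i>n_i)\le\varepsilon^2\mathbb EN_i/d_{\tau(i)}^2$. Averaged over $\tau$, the sum of these bounds is at most $2A\varepsilon/H\le1/2$. Some permutation therefore has the required property.

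(b) Let $\varepsilon=\varepsilon_{\rm unif}(\rho,8A)$. Assign the curves by a permutation and choose thresholds as in Lemma D.2. Averaged over permutations, the sum of probabilities is at most $4A/C_{\rm unif}(\rho,\varepsilon)\le1/2$.

(c) Let $G=\{2^{-j}:0\le j<J\}$. For $\varepsilon\in G$, put $q^\varepsilon_i=\varepsilon\,\mathbb EN_i/(2A)$, where the expectation is under $\nu_\varepsilon$. Lemma D.1 gives $\sum_{i\le m}q^\varepsilon_i\le1$. Choose a prior $p$ on $[m]$ with $p_i\ge J^{-1}\sum_{\varepsilon\in G}q^\varepsilon_i$. This prior does not depend on $\rho$.

Given $\rho$, let $\varepsilon^*=\varepsilon_p(\rho,8JA)$. The claim is trivial if $\varepsilon^*<2/T$. Otherwise $G$ contains some $\varepsilon\in(\varepsilon^*/2,\varepsilon^*]$. The thresholds of Lemma D.2 then satisfy

$$
\sum_{i\le m}\mathbb P(N_i>n_i)\le4A\sum_{i\le m}\frac{q^\varepsilon_i}{c(\rho_i,\varepsilon)}\le\frac{4AJ}{C_p(\rho,\varepsilon)}\le\frac12.
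$$

The expected regret is at least $\varepsilon T/4\ge\varepsilon^*T/8$. ∎

## E DETAILS ON TWO EXAMPLES

### E.1 Regret Balancing Pays Linearly in the Pool Size

Run D³RB or ED²RB with $d_{\min}=1$ for $T>72$ rounds. Let learner $1$ always earn $1$ and let every other learner always earn $0$. Then $d^\star_T=1$.

We use two facts from Pacchiano et al. (2024) about the potentials $\phi^i_t$ of these algorithms. Any two potentials are within a factor of $3$ (their Lemmas C.2 and D.4). On their concentration event, which holds here because there is no noise, every played learner satisfies $\phi^i_{T+1}\le2\bar d^i_{(n^i_T)}\sqrt{n^i_T}$ (their Lemmas C.1 and D.2).

Unplayed learners have potential $1$, so $\phi^i_{T+1}\le2\max\{1,n^i_T\}$ for $i\ge2$. Both update rules keep $\phi^1_{T+1}\ge\sqrt{n^1_T}$. If $n^1_T\ge T/2$, it follows that $n^i_T\ge\sqrt{T/72}$ for every $i\ge2$. Otherwise the regret exceeds $T/2$. Hence

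$$
\mathrm{Reg}(T)\ge\min\big\{T/2,\ (M-1)\sqrt{T/72}\big\}.
$$

### E.2 Arbitrary Contexts

Let the contexts be an arbitrary fixed sequence, and let $\mu^\pi(x)$ be the mean reward of $\pi$ on $x$. The regret of round $t$ is now $\max_\pi\mu^\pi(x_t)-\mu^{\pi_t}(x_t)$. Each learner's coefficients are computed from the rounds in which it is played.

**Proposition E.1.** *Let $M=2$, let $T$ be even, and let $F$ be nonnegative and nondecreasing. Suppose that on every instance a meta-learner has $\mathrm{Reg}(T)\le F(\bar d^\star_T)$ with probability at least $0.9$. Then*

$$
F\big(\max\{1,\,4F(1)/\sqrt T\}\big)\ge T/4.
$$

*In particular, no bound of the form $\tilde O(\mathrm{poly}(\bar d^\star_T)\sqrt T)$ is possible.*

*Proof.* The first $T/2$ rounds have a context on which every arm pays $0$. The remaining rounds have a second context. Learner $i$ proposes arm $(i,k)$ when it has observed the second context $k-1$ times. Choose a learner $j$ that is played at least $T/4$ times in the first half with probability at least $1/2$.

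In the first environment, on the second context, the arms of $j$ pay $0$ and all other arms pay $1/2$. Here $\bar d^\star_T=1$. Let $N=\lfloor2F(1)\rfloor$. With probability at least $0.4$, learner $j$ is played at least $T/4$ times in the first half and at most $N$ times in the second.

In the second environment, change the arms $(j,k)$ with $k>N$ to pay $1$ on the second context. On the event just described, the trajectory is unchanged. The regret is now at least $T/4$, while

$$
\bar d^\star_T\le\max\{1,N/\sqrt{T/4}\}\le\max\{1,4F(1)/\sqrt T\}.
$$

This event has probability at least $0.4$, so it intersects the event on which the guarantee holds. ∎
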